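# Closed Geodesics and the Global Speed of Random Pairwise Gossip on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In midpoint gossip, randomly chosen neighbors replace their two values by a midpoint. In a CAT(κ) space this algorithm is known to converge at a linear rate when the initial values are close together. We ask what the rate becomes without that restriction, and which feature of the space decides it. We give the answer for a ring of $N$ agents and every compact geodesic CAT(κ) space, hence for every closed Riemannian manifold. The worst-case consensus time and the inverse of the worst-case linear rate both equal $\exp((\tau(\alpha)+o(1))N^2)$. Here $\alpha$ is the largest fraction of its length over which a closed geodesic can be everywhere minimizing, and $\tau$ is the quantile function of a Brownian exit time. For every such space that is not simply connected, including the circle and the rotation group, the constant is the same number $0.0983\ldots$. No geodesic space, whatever its curvature, has a worse exponent.

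## I. Introduction

Gossip protocols bring a network to agreement through random exchanges between pairs of neighbors [2]. Headings, directions and camera orientations cannot be averaged as vectors. Bellachehab and Jakubowicz [1] therefore replace the arithmetic mean by a metric midpoint. They prove a linear rate of convergence in CAT(0) spaces. For κ > 0 they obtain one in CAT(κ) spaces when the initial values have diameter less than $r_\kappa=\pi/(2\sqrt\kappa)$. This condition leaves out ordinary situations, such as cameras placed around a tower and all facing outward.

What is known about such spread-out data is mostly qualitative. Gradient methods on positively curved manifolds come with local guarantees [3], and Markdahl [4] shows that consensus flows can be trapped when the manifold is not simply connected. On the circle, Sarlette and Sepulchre [5] recover almost sure synchronization by selecting links at random, and observe in simulations that it can be slow. Pairwise averaging of angles is also studied in [6], mainly on the infinite line. In the linear theory, differences between neighbors on a ring follow a potlatch process [7], also called the meteor process. Its convergence to equilibrium is analyzed in [8], and its dual, the asynchronous DeGroot dynamics, in [9]. None of these works determines the global convergence time of midpoint gossip on a ring, even on the circle.

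Our question is which property of the space replaces the curvature bound once the data are spread out. On a ring the answer is a single scale-invariant number. Let $\alpha(\mathcal M)$ be the supremum of the $\beta$ for which some closed geodesic minimizes along every arc covering a fraction $\beta$ of its length. We prove that the worst-case consensus time is
$$\exp\big((\tau(\alpha(\mathcal M))+o(1))N^2\big),$$
where $\tau(\beta)$ is the time by which a Brownian motion, started uniformly in $[0,1]$, has reached an endpoint with probability $\beta$.

The mechanism is simple. Agents spread along a closed geodesic stay on it until two neighbors are far enough apart to find a shortcut. Such a gap opens if their link stays silent for a time $\tau(\alpha)N^2$, while the other agents drift away from it. The main work is to show that no other behavior of the clocks is more likely at exponential order. We do this with a potential built from the level sets of the dual process. We then show that, in any compact CAT(κ) space, no configuration lasts longer than those on closed geodesics.

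Several ingredients come from elsewhere. The number $\alpha(\mathcal M)$ is a real-valued version of the reciprocal of Sormani's minimizing index [10]. The monotonicity of the perimeter is the principle of Birkhoff's curve shortening (see [14]), and it is used for angles in [6]. The duality (3) and the energy bound (4) are standard [7], [12]. The use of level sets is inspired by symmetrization [13].

Sections II and III set up the model and the algorithm. Section IV contains the results and their proofs. Section V treats examples, and Section VI concludes. The geometric lemmas are proved in the Appendix.

## II. Framework

### A. Notations

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The probability that a standard Brownian motion, started uniformly in $[0,1]$, has hit $\{0,1\}$ by time $s$ is
$$F(s)=1-\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-\pi^2k^2s/2}}{k^2}.$$
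The function $F$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. We set
$$\tau=F^{-1},\qquad \tau_*=\tau(1/2)=0.0983\ldots$$
In the phrase "for $N$ large", the threshold may depend on the space and on constants already fixed. It never depends on the initial state or on the choice of midpoints.

### B. Network and time

The agents are indexed by $\mathbb Z/N\mathbb Z$, with $N\ge4$. Link $i$ joins agents $i$ and $i+1$. As in [1], each agent wakes at the times of a Poisson clock, here of intensity 1, and calls a uniformly chosen neighbor. Equivalently, the links *tick* according to independent Poisson clocks of intensity 1.

We keep time continuous. The sequence of links that tick during a time interval is called its *word*. The law of a word is invariant under reversal and under rotation of the ring.

### C. Data

Agent $v$ holds a value $X_v(t)$ in a metric space $(\mathcal M,d)$. The following is assumed throughout.

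**Assumption 1.** $\mathcal M$ has at least two points, and any two points are joined by a geodesic segment.

**Definition 1.** A *loop of period* $L>0$ is a 1-Lipschitz, $L$-periodic map $c:\mathbb R\to\mathcal M$. For $\beta>0$, it is *$\beta$-minimizing* if
$$d(c(a),c(a+\beta L))=\beta L\qquad\text{for all }a\in\mathbb R.$$
We denote by $\alpha(\mathcal M)$ the supremum of the $\beta$ for which such a loop exists, and put $\alpha(\mathcal M)=0$ if there is none.

The loops that are $\beta$-minimizing for some $\beta$ are exactly the unit-speed closed geodesics. Two points of a loop are at distance at most $L/2$, so $\alpha(\mathcal M)\le1/2$.

## III. Algorithm

We study the algorithm of [1], with no restriction on the initial state.

> **Random Pairwise Midpoint on the ring**
>
> Input: $X(0)\in\mathcal M^N$.
>
> Whenever a link $i$ ticks, select a midpoint $m$ of $X_i$ and $X_{i+1}$, and set $X_i=X_{i+1}=m$.

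*Remark 1.* Distant points can have several midpoints. A *rule* selects one as a function of the initial state and of the word so far. When the initial state is random, the rule is assumed measurable. All our upper bounds on convergence times hold for every rule.

## IV. Convergence results

For $x\in\mathcal M^N$, put $\ell_i(x)=d(x_i,x_{i+1})$. The *perimeter* and the *variance* of $x$ are
$$\Lambda(x)=\sum_i\ell_i(x),\qquad \sigma^2(x)=\frac1N\sum_{\{v,w\}}d^2(x_v,x_w).$$
They satisfy
$$\operatorname{diam}x\le\Lambda(x),\qquad (\operatorname{diam}x)^2/N\le\sigma^2(x)\le N\Lambda(x)^2.\tag{1}$$

**Definition 2.** Let $T_\varepsilon=\inf\{t:\operatorname{diam}X(t)<\varepsilon\}$. The *worst-case consensus time* and the *worst-case rate* are
$$\mathbf T_N(\varepsilon)=\sup\mathbb E\,T_\varepsilon,\qquad \rho_N=\inf\ \liminf_{t\to\infty}\frac{-\log\mathbb E\,\sigma^2(X(t))}{t}.$$
The supremum and the infimum range over initial states and rules.

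*Remark 2.* There are $N$ ticks per unit of time on average. Counting iterations, as [1] does, changes nothing on the scale $e^{cN^2}$.

### A. The gap process

Let $A_i$ be the linear map of $\mathbb R^N$ that sets coordinate $i$ to zero and adds half of its former value to each of the coordinates $i\pm1$. If $i_1,\dots,i_k$ is the word of $(0,t]$, the *gap process* is
$$u(t)=A_{i_k}\cdots A_{i_1}u(0).$$
We always start it from a probability vector, and it remains one. We write $H_\beta=\inf\{t:\max_iu_i(t)\ge\beta\}$. The symbols $\bar u$ and $\bar H_\beta$ refer to the process started from $(1/N,\dots,1/N)$.

**Proposition 1.** *If $\ell(X(0))\le Lu(0)$, then $\ell(X(t))\le Lu(t)$ for all $t$. The perimeter $\Lambda(X(t))$ is nonincreasing.*

*Proof.* If a tick of link $i$ takes $x$ to $x'$, the triangle inequality gives $\ell(x')\le A_i\ell(x)$. The matrix $A_i$ has nonnegative entries and preserves the sum of the coordinates. ∎

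The *heights* of $u(0)$ are the sequence $(h_v)_{v\in\mathbb Z}$ with $h_0=0$ and $h_{v+1}-h_v=u_v(0)$. Thus $h_{v+N}=h_v+1$. When link $i$ ticks, replace $h_v$ and $h_{v+1}$ by their mean, for all $v\equiv i$. The increments of $h(t)$ are then $u(t)$. The heights $\bar h$ of $\bar u$ start from $\bar h_v=v/N$.

Call a probability vector *balanced* if its heights satisfy $|h_v-v/N|\le N^{-1/4}$ for all $v$. Averaging does not increase the supremum norm. So if $u(0)$ is balanced, then at all times
$$|h_v-\bar h_v|\le N^{-1/4},\qquad |u_i-\bar u_i|\le2N^{-1/4}.\tag{2}$$

The *dual process* is $\phi(t)=A_{i_k}^{\mathsf T}\cdots A_{i_1}^{\mathsf T}\phi(0)$. A tick at $i$ replaces $\phi_i$ by $(\phi_{i-1}+\phi_{i+1})/2$. By reversal of the word,
$$\langle u(t),\phi(0)\rangle\ \text{ and }\ \langle u(0),\phi(t)\rangle\ \text{ have the same law.}\tag{3}$$
Put
$$\mu=\frac1N\sum_i\phi_i,\qquad \psi_i=\phi_i-\phi_{i-1},\qquad z_i=\psi_{i+1}-\psi_i.$$
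A tick at $i$ adds $z_i/(2N)$ to $\mu$. Since $\sum_iz_i=0$, the process $\mu(t)$ is a martingale. The same tick replaces $\psi_i$ and $\psi_{i+1}$ by their mean, which lowers $\|\psi\|^2$ by $z_i^2/2$. Hence, for every realization of the clocks,
$$\sum_{\text{ticks}}z^2\le2\|\psi(0)\|^2.\tag{4}$$
In a sum or product over ticks, each term is evaluated at the ticking index, just before the tick.

**Proposition 2.** *For $N$ large, any $u(0)$ and any $t\ge N^3$, the vector $u(t)$ is balanced with probability at least $3/4$.*

*Proof.* Let $\phi(0)$ be the indicator of $\{0,\dots,v-1\}$, with $0<v<N$. Then $\mu(0)=v/N$ and $\|\psi(0)\|^2=2$. By (4), $\mathbb E(\mu(t)-v/N)^2\le N^{-2}$.

The vector $\psi$ has sum zero, so the Poincaré inequality on the ring gives $\|z\|^2\ge4\sin^2(\pi/N)\|\psi\|^2\ge16N^{-2}\|\psi\|^2$. Since $\frac{d}{dt}\mathbb E\|\psi\|^2=-\frac12\mathbb E\|z\|^2$, we get $\mathbb E\|\psi(t)\|^2\le2e^{-8N}$.

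Also $|\langle u(0),\phi(t)\rangle-\mu(t)|\le\max\phi(t)-\min\phi(t)\le\sqrt N\|\psi(t)\|$. By (3),
$$\mathbb E\big(u_0(t)+\dots+u_{v-1}(t)-v/N\big)^2\le2N^{-2}+4Ne^{-8N}\le3N^{-2}.$$
Chebyshev's inequality and a union bound over $v$ bound the probability of failure by $3N^{-1/2}$. ∎

### B. Large gaps

Consider a simple random walk that jumps at rate 1. For $0\le n\le N$, let $S_b(n)$ be the probability that, started at $n$, it has not hit $\{0,N\}$ by time $b$. Put $G_b(n)=\int_0^bS_r(n)\,dr$.

The function $G_b$ is nonnegative, vanishes at $0$ and $N$, and is symmetric under $n\mapsto N-n$. Integrating the backward equation gives
$$G_b(n+1)-2G_b(n)+G_b(n-1)=-2(1-S_b(n)),\qquad0<n<N.\tag{5}$$
In particular $G_b$ is concave. Summing (5) and applying the invariance principle, we obtain
$$F_N(b):=\frac1N\sum_{n=1}^{N-1}(1-S_b(n))=\frac{G_b(1)}N,\qquad F_N(sN^2)\to F(s).\tag{6}$$

For a state $\phi$ of the dual process, let $n(y)=\#\{i:\psi_i>y\}$, and define
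$$Z(\phi,b)=2N\mu+\int_{\mathbb R}G_b(n(y))\,dy,\qquad \xi_i(\phi,b)=\int_{\psi_i}^{\psi_{i+1}}S_b(n(y))\,dy.$$
The second integral is oriented. One can think of $b$ as a remaining budget of silent time. The integral in $Z$ will bound what $2N\mu$ can gain from that budget.

**Lemma 1.** *A tick at $i$ changes $Z(\phi,b)$ by at most $\xi_i$. Moreover*
$$\sum_i\xi_i=0,\qquad |\xi_i|\le|z_i|,\qquad|\xi_i|\le\partial_bZ.$$

*Proof.* The sum telescopes around the ring. The two bounds follow from $0\le S_b\le1$ and $\partial_bZ=\int_{\mathbb R}S_b(n(y))\,dy$.

For the first claim, let $I$ be the interval between $\psi_i$ and $\psi_{i+1}$, with lower half $I^-$ and upper half $I^+$. In the interior of $I$ we have $0<n(y)<N$. The tick raises $n(y)$ by one on $I^-$, lowers it by one on $I^+$, and leaves it unchanged elsewhere. Using the values of $n(y)$ before the tick, put
$$D^+(y)=G_b(n(y)+1)-G_b(n(y)),\qquad D^-(y)=G_b(n(y))-G_b(n(y)-1).$$
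Both functions are nondecreasing on $I$, because $G_b$ is concave and $n$ is nonincreasing. The integral in $Z$ therefore changes by
$$\int_{I^-}D^+-\int_{I^+}D^-\le\frac12\int_I(D^+-D^-)=-\int_I\big(1-S_b(n(y))\big)\,dy,$$
by (5). The term $2N\mu$ changes by $z_i=\pm|I|$. If $z_i\ge0$, the total change is at most $\int_IS_b(n(y))\,dy=\xi_i$. If $z_i<0$, it is at most $\int_I(S_b(n(y))-2)\,dy\le\xi_i$. ∎

We use one standard fact about Poisson clocks. If $f_i(t)>-1$ are bounded predictable processes, then
$$\mathcal E(t)=\exp\Big(-\int_0^t\sum_if_i\Big)\prod_{\text{ticks in }(0,t]}(1+f)$$
is a nonnegative martingale with mean 1. Hence
$$\mathbb P\big[\sup_t\mathcal E(t)\ge e^a\big]\le e^{-a}.\tag{7}$$

The next proposition is the main estimate.

**Proposition 3.** *Let $0<\beta<1$ and $0<s<\tau(\beta)$. For $N$ large and all $t\ge0$,*
$$\mathbb P[\bar u_0(t)\ge\beta]\le e^{-sN^2}.$$

*Proof.* Since $s$ can be increased slightly, a bound $e^{-sN^2+o(N^2)}$ suffices. Put
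$$w=\lceil N^{3/4}\rceil,\qquad\zeta=N^{-5/4},\qquad B=sN^2,\qquad\epsilon=\beta-F(s)>0.$$
Start the dual process from $\phi_i(0)=\max(0,1-|i|/w)$, where $|i|$ is the distance to $0$ on the ring. Then $\bar u_0(t)\le\langle\bar u(t),\phi(0)\rangle$. By (3), it is enough to bound $\mathbb P[\mu(t)\ge\beta]$.

The vector $\psi(0)$ has $w$ entries equal to $1/w$, $w$ entries equal to $-1/w$, and zeros elsewhere. Also $N\mu(0)=w$. By the symmetry and concavity of $G_B$, and by (6),
$$Z(\phi(0),B)=2w+2G_B(w)/w\le2w+2NF_N(B).\tag{8}$$

Call an index $i$ *steep* if $|z_i|>\zeta$, and let $W(t)$ be the set of steep indices. By (4), $\sum_{\text{ticks}}z^2\le4N^{-3/4}$. So, over the whole history, at most $4N^{7/4}$ ticks occur at steep indices, and the sum of $|z|$ over those ticks is at most $4N^{1/2}$. Define
$$b(t)=B-\int_0^t|W(r)|\,dr,\qquad\theta=\inf\{t:b(t)=0\}.$$

*The budget is rarely exhausted.* Apply (7) with $f_i=-(1-1/N)$ at steep indices and $f_i=0$ elsewhere. If $\theta<\infty$, then $\mathcal E(\theta)\ge N^{-4N^{7/4}}e^{(1-1/N)B}$. Therefore
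$$\mathbb P[\theta<\infty]\le e^{-sN^2+o(N^2)}.$$

*Until then the potential barely rises.* For $t<\theta$, let $Z(t)=Z(\phi(t),b(t))$, and evaluate $\xi_i$ at the same arguments. Between ticks, Lemma 1 gives
$$Z'(t)=-|W|\,\partial_bZ\le\sum_{i\in W}\xi_i=-\sum_{i\notin W}\xi_i.$$
Adding the jumps, again by Lemma 1, we find $Z(t)\le Z(0)+4N^{1/2}+Y(t)$, where
$$Y(t)=\sum_{\text{non-steep ticks in }(0,t]}\xi\ -\int_0^t\sum_{i\notin W}\xi_i.$$
Apply (7) with $f_i=\xi_i/(2\zeta)$ at non-steep indices before $\theta$, and $f_i=0$ otherwise. Then $|f_i|\le1/2$ and $\sum_{\text{ticks}}f^2\le N^{7/4}$. Since $\log(1+f)\ge f-f^2$ for $|f|\le1/2$, we have $\log\mathcal E(t)\ge Y(t)/(2\zeta)-N^{7/4}$. Thus
$$\mathbb P\big[\sup_{t<\theta}Y(t)\ge\epsilon N\big]\le\exp\big(N^{7/4}-\epsilon N^{9/4}/2\big),$$
which is negligible compared with $e^{-sN^2}$.

Outside these two events, (8) gives, for all $t$,
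$$\mu(t)\le\frac{Z(t)}{2N}\le\frac wN+F_N(B)+2N^{-1/2}+\frac\epsilon2.$$
By (6), the right side tends to $\beta-\epsilon/2$, so it is less than $\beta$ for $N$ large. ∎

**Proposition 4.** *Let $0<\beta<1$ and $0<s<\tau(\beta)$. Then $\mathbb P[H_\beta\le e^{sN^2}]\to0$, uniformly over balanced $u(0)$.*

*Proof.* Choose $\beta'<\beta$ and $s'$ with $s<s'<\tau(\beta')$. By (2), $H_\beta\ge\bar H_{\beta'}$ for $N$ large. After time $\bar H_{\beta'}$, with probability $1/e$, no clock ticks for a time $1/N$. So for every $T$, by Proposition 3 and rotation invariance,
$$\frac{\mathbb P[\bar H_{\beta'}\le T]}{eN}\le\int_0^{T+1}\mathbb P[\max_i\bar u_i(t)\ge\beta']\,dt\le(T+1)Ne^{-s'N^2}.$$
Take $T=e^{sN^2}$. ∎

We now show that a single silent link attains this bound.

**Definition 3.** Let $\beta,\delta\in(0,1)$. A word is *$(j,\beta,\delta)$-good* if:

1. it has at most $N^4$ letters, none equal to $j$ modulo $N$;
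2. applied to the uniform vector, it keeps every coordinate other than $j$ at most $\delta$ at every step;
3. at the end, coordinate $j$ is at least $\beta$.

**Proposition 5.** *Let $\beta,\delta\in(0,1)$ and $s>\tau(\beta)$. For $N$ large, the word of an interval of length $sN^2$ is $(0,\beta,\delta)$-good with probability at least $\frac12(F(s)-\beta)e^{-sN^2}$.*

*Proof.* Let $u'$ start from the uniform vector and ignore clock $0$. Its expectation solves the forward equation of the random walk on the ring absorbed at $0$. Hence $\mathbb Eu'_0(sN^2)=1/N+F_N(sN^2)$. As $u'_0\le1$,
$$\mathbb P[u'_0(sN^2)\ge\beta]\ge F(s)-\beta-o(1).$$
By induction on the ticks, $u'_i\le\bar u_i$ for all $i\ne0$. By Proposition 4, these coordinates stay below $\delta$ up to time $sN^2$ with probability $1-o(1)$. The number of ticks is at most $N^4$ with probability $1-o(1)$. Finally, clock $0$ is independent of the other clocks, and it stays silent with probability $e^{-sN^2}$. ∎

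**Theorem 1 (Time to open a gap).** *For $0<\beta<1$, we have $N^{-2}\log\bar H_\beta\to\tau(\beta)$ in probability.*

*Proof.* The lower bound is Proposition 4. For the upper bound, take $s>\tau(\beta)$ and $\beta<\beta'<F(s)$. Suppose that $u(N^3)$ is balanced and that the word of the next $sN^2$ units of time is $(0,\beta',1/2)$-good. Then $u_0$ ends at or above $\beta$, by (2). Propositions 2 and 5 thus give, for $N$ large and every $u(0)$,
$$\mathbb P[u_0(N^3+sN^2)\ge\beta]\ge N^{-1}e^{-sN^2}.\tag{9}$$
By the Markov property, $\mathbb E\bar H_\beta\le2N^4e^{sN^2}$. Markov's inequality concludes the proof. ∎

### C. Geodesic spaces

A small chance of a small decrease of the perimeter is enough to give a rate.

**Lemma 2.** *Let $0<s'<s$, and let $N$ exceed a threshold depending only on $s$ and $s'$. Suppose that for every initial state and rule,*
$$\mathbb P\big[\Lambda(X(2N^3))\le(1-N^{-10})\Lambda(X(0))\big]\ge N^{-2}e^{-s'N^2}.\tag{10}$$
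*Then for every initial state, rule and $t\ge0$,*
$$\mathbb E\,\Lambda(X(t))\le2\Lambda(X(0))\exp\big(-te^{-sN^2}\big).\tag{11}$$

*Proof.* Put $p=N^{-12}e^{-s'N^2}$. The perimeter never increases, so each period of length $2N^3$ multiplies its conditional expectation by at most $1-p$. Now use $(1-p)^{\lfloor t/(2N^3)\rfloor}\le2e^{-pt/(2N^3)}$. ∎

**Theorem 2 (A bound without curvature).** *For every $s>\tau_*$ there is $N_0(s)$ such that (11) holds for $N\ge N_0(s)$, in every geodesic space, for every initial state and rule. In particular $\rho_N\ge e^{-sN^2}$.*

*Proof.* Choose $s'\in(\tau_*,s)$ and $\beta\in(1/2,F(s'))$. We may assume $L=\Lambda(X(0))>0$. Put $u(0)=\ell(X(0))/L$. On the event in (9), taken with $s'$, the triangle inequality and Proposition 1 give
$$\Lambda\le2\sum_{i\ne0}\ell_i\le2(1-\beta)L.$$
Since $2(1-\beta)<1$, this proves (10), and Lemma 2 applies. The bound on $\rho_N$ follows from $\sigma^2(X(t))\le NL\,\Lambda(X(t))$. ∎

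### D. Compact CAT(κ) spaces

**Assumption 2.** $\mathcal M$ is a compact CAT(κ) space, with κ > 0.

Every closed connected Riemannian manifold satisfies this for κ large enough. In the proofs we rescale the metric so that κ = 1 and $r_\kappa=\pi/2$.

To improve on Theorem 2, the gap must open across an arc that admits a shortcut. We must also check that the polygon formed by the agents does not move away in the meantime.

**Proposition 6.** *Under Assumption 2, if $s'>\tau(\alpha(\mathcal M))$, then (10) holds for $N$ large.*

*Proof.* Choose $\alpha(\mathcal M)<\beta<\beta'<F(s')$, and let $\eta$ be given by Lemma 5 of the Appendix for this $\beta$. Put
$$L_1=\max(1,2\operatorname{diam}\mathcal M/\beta),\qquad\delta=1/(2L_1).$$
Assume $L=\Lambda(X(0))>0$ and put $u(0)=\ell(X(0))/L$. With probability at least $3/4$, the vector $u(N^3)$ is balanced. Condition on a history for which it is. Let $h$ be the heights of $u(N^3)$, and consider the word of the next $s'N^2$ units of time. Primes on $h$, $u$, $X$ and $\ell$ denote values at the end of this word.

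Suppose first that $L>L_1$. A $(0,\beta',\delta)$-good word gives $u'_0\ge\beta$, by (2). The perimeter is then at most $(1-\beta)L+\operatorname{diam}\mathcal M\le(1-\beta/2)L$, and Proposition 5 gives (10). From now on $L\le L_1$.

*Placing the gap.* Set $c(Lh_v)=X_v(N^3)$, and interpolate periodically by constant-speed geodesics. By Proposition 1, this defines a loop of period $L$. Lemma 5 provides $a\in\mathbb R$ with
$$d\big(c(La),c(La+\beta L)\big)\le(\beta-\eta)L.\tag{12}$$
Call a word *useful* if, for some $j\in\mathbb Z$, it is $(j,\beta',\delta)$-good and $[h'_j,h'_{j+1}]\supset[a,a+\beta]$.

Take any $(0,\beta',\delta)$-good word. Applied to the heights $v/N$, it opens an interval of length at least $\beta'$ at link $0$. Rotating the word by $j$ moves this interval to link $j$ and translates it by $j/N$. Replacing the initial heights by $h$ moves its endpoints by at most $N^{-1/4}$, by (2). So once $\beta'-\beta\ge2N^{-1/4}+1/N$, some rotation of the word is useful. By rotation invariance and Proposition 5, useful words have total probability at least
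$$\frac{F(s')-\beta'}{2N}\,e^{-s'N^2}.$$
It remains to show that a useful word brings the perimeter down to $(1-N^{-10})L$ or less.

*The polygon shortens or stays in place.* Suppose that some useful word fails to do so, and let $j$ be as above. The numbers $Lu_i-\ell_i$ are nonnegative, and their sum $L-\Lambda$ is nondecreasing in time. So at every step of the word,
$$0\le Lu_i-\ell_i\le N^{-10}L\qquad\text{for all }i.\tag{13}$$
By (2), we also have $Lu_i\le L_1(\delta+2N^{-1/4})\le1$ at every step, for $i\not\equiv j$.

After $k$ letters, define a path $c_k$ on $[Lh_{j+1},Lh_{j+N}]$ by interpolating the current values at the current heights, as was done for $c$. These paths are 1-Lipschitz, and $c_0$ is a restriction of $c$. Their domains decrease with $k$, since link $j$ does not tick.

Let $i\in\{j+1,\dots,j+N-1\}$ be the next letter. As $\ell_i\le1$, the two agents have a unique midpoint, namely $c_k(L(h_i+h_{i+1})/2)$. Thus $c_{k+1}$ and $c_k$ agree at all the new interpolation nodes. Consecutive new nodes are at most $\min(1,L)$ apart. On each interval between them, Lemma 4 and (13) give
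$$d(c_{k+1},c_k)\le5N^{-5}L.$$
There are at most $N^4$ letters. Hence $X'_{j+1}$ is within $5L/N$ of $c(Lh'_{j+1})$, and $X'_j$ is within $5L/N$ of $c(Lh'_{j+N})=c(Lh'_j)$. Since $[h'_j,h'_{j+1}]$ contains $[a,a+\beta]$, inequality (12) yields
$$\ell'_j\le Lu'_j-\eta L+10L/N.$$
For $N$ large this contradicts (13). ∎

We can now prove the main result.

**Theorem 3 (Global convergence speed).** *Under Assumption 2, for $0<\varepsilon\le\min(r_\kappa,\operatorname{diam}\mathcal M)$,*
$$\lim_{N\to\infty}\frac{\log\mathbf T_N(\varepsilon)}{N^2}=\lim_{N\to\infty}\frac{\log(1/\rho_N)}{N^2}=\tau(\alpha(\mathcal M)).$$

*Proof.* Let $s>\tau(\alpha(\mathcal M))$. Proposition 6 and Lemma 2 give (11) for $N$ large, and so $\rho_N\ge e^{-sN^2}$ as in Theorem 2. By (1), $\mathbb P[T_\varepsilon>t]\le\mathbb E\Lambda(X(t))/\varepsilon$. Integrating in $t$ gives
$$\mathbf T_N(\varepsilon)\le2N\varepsilon^{-1}\operatorname{diam}(\mathcal M)\,e^{sN^2}.$$

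For the converse, note first that no clock ticks before time $t$ with probability $e^{-Nt}$. Thus $\mathbf T_N(\varepsilon)\ge1/N$ and $\rho_N\le N$, which settles the case $\alpha(\mathcal M)=0$.

Otherwise, let $0<s<\tau(\alpha(\mathcal M))$. Choose a $\beta$-minimizing loop $\gamma$, of period $L$, with $s<\tau(\beta)$. Start from $X_v(0)=\gamma(Lv/N)$. Before time $\bar H_\beta$, the arcs of $\gamma$ between consecutive agents are minimizing. We take the rule that selects their midpoints, so that $X_v(t)=\gamma(L\bar h_v(t))$.

We claim that $\operatorname{diam}X(t)\ge\pi/2$ for $t<\bar H_\beta$. If not, all agents lie in a ball of radius less than $\pi/2$. This ball is convex, so it contains all of $\gamma$. But $\gamma$ is a local geodesic, so $d(\gamma(0),\gamma(\pi))=\pi$ by fact (b) of the Appendix. This is a contradiction.

Hence $T_\varepsilon\ge\bar H_\beta$, and Proposition 4 gives $\mathbf T_N(\varepsilon)\ge\frac12e^{sN^2}$ for $N$ large.

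Finally, put $T=e^{sN^2}$. Start the gap process from any balanced vector. By Propositions 2 and 4, with probability at least $1/2$, we have $H_\beta>T$ and $u(T)$ is balanced. Iterating, $\mathbb P[\bar H_\beta>kT]\ge2^{-k}$ for all $k$. By (1),
$$\mathbb E\,\sigma^2(X(kT))\ge2^{-k}(\pi/2)^2/N,$$
and so $\rho_N\le e^{-sN^2}$. ∎

*Remark 3.* On a Riemannian manifold, a proper subarc of a minimizing geodesic is the only minimizer between its endpoints. The choices made in the lower bound are then forced, and Theorem 3 holds for each rule separately.

Suppose now that $\mathcal M$ is not simply connected. Small balls are contractible and $\mathcal M$ is compact, so there is a shortest noncontractible closed curve $\gamma$. Let $L$ be its length, and parametrize it by arclength. It is $\frac12$-minimizing [10, Lemma 4.1]: a shortcut between opposite points would split it into two shorter closed curves, one of them noncontractible. Thus $\alpha(\mathcal M)=1/2$. In this case the slow behavior also survives perturbation.

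**Theorem 4 (Universality).** *Under Assumption 2, suppose that $\mathcal M$ is not simply connected, and let $0<\varepsilon\le r_\kappa$. For any rules, and any initial states with $d(X_v(0),\gamma(Lv/N))\le N^{-2}$ for all $v$,*
$$N^{-2}\log T_\varepsilon\to\tau_*\quad\text{in probability.}$$
*If $\mathcal M$ is moreover a closed Riemannian manifold, then for independent uniformly distributed initial values, $N^{-2}\log\mathbb E\,T_\varepsilon\to\tau_*$.*

*Proof.* The upper bounds follow from Theorem 2, as in the proof of Theorem 3. For the lower bounds, fix $\beta<1/2$. By Proposition 1, for $N$ large and $t<\bar H_\beta$,
$$\ell_i(X(t))\le(L+2/N)\,\bar u_i(t)<L/2.$$
Join consecutive agents by geodesic segments. Closed curves shorter than $L$ are contractible, so the free homotopy class of this polygon does not depend on the segments chosen. At time $0$ it is the class of $\gamma$, since the two curves differ by quadrilaterals of perimeter $O(1/N)$.

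Let link $i$ tick at a time $t<\bar H_\beta$, and draw side $i$ through the selected midpoint $m$. The path $X_{i-1},X_i,m$ has length
$$\ell_{i-1}+\ell_i/2\le(L+2/N)\,\bar u_{i-1}(t)<L/2.$$
Replacing it by a geodesic therefore preserves the class, and the same holds on the other side of $m$. So the polygon stays noncontractible before $\bar H_\beta$. Balls of radius less than $r_\kappa$ are convex and contractible, so no such ball contains all its vertices. Thus $T_\varepsilon\ge\bar H_\beta$. Apply Theorem 1 and let $\beta$ tend to $1/2$.

Independent uniform values satisfy the condition on $X(0)$ with probability $e^{-O(N\log N)}$, which gives the last statement. ∎

## V. Examples

### A. The circle

The circle has $\alpha=1/2$, so its constant is $\tau_*$. Theorem 1 also describes states that wind several times. Fix $q\ge1$ and start from the angles $2\pi qv/N$. The algorithm follows the linear dynamics, and keeps winding number $q$, until a gap reaches half a turn. This happens at time
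$$\bar H_{1/(2q)}=\exp\big((\tau(1/(2q))+o(1))N^2\big),$$
where the error term tends to zero in probability.

### B. Group of rotations

The group $SO_3$ is not simply connected, and a full turn about a fixed axis is a shortest noncontractible loop. Equally spaced outward-facing cameras are therefore in the situation of Theorem 4. They need a time $\exp((\tau_*+o(1))N^2)$ to enter the region where the local theorem of [1] applies. The same constant governs tori, real projective spaces and closed hyperbolic manifolds, whatever their metric or dimension.

### C. The sphere

Great circles are $\frac12$-minimizing, so the worst-case constant of a round sphere is again $\tau_*$. For simply connected manifolds, however, the constant depends on the metric. Ho [11, Theorem 4.3] constructs, for each integer $k\ge2$, a smooth metric on $S^2$ with no $\frac1k$-minimizing loop. Its constant is at most $\tau(1/k)$, which tends to zero as $k$ grows.

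The constant of a closed manifold is never zero, because every closed Riemannian manifold of positive dimension has a closed geodesic [16]. On all of them, the worst-case consensus time of the ring is $e^{\Theta(N^2)}$.

## VI. Conclusion

On a ring, the global speed of midpoint gossip in a compact CAT(κ) space is decided by how far its closed geodesics minimize. The constant in the exponent is $\tau(\alpha(\mathcal M))$. It is at most $\tau_*$, with equality whenever the space is not simply connected.

We have not determined the lower-order terms in the exponent, nor the typical consensus time from random initial values. For other networks, the natural problem is to find the least costly set of links whose silence releases a twisted configuration.

## Appendix: Loops in CAT(1) spaces

We use the following facts about a CAT(1) space [15, Proposition II.1.4].

- **(a)** Points at distance less than $\pi$ are joined by a unique geodesic segment.
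- **(b)** A local geodesic of length at most $\pi$ is minimizing.
- **(c)** Balls of radius less than $\pi/2$ are convex and contractible.

The first lemma is the usual uniform convexity of small balls, with an explicit constant.

**Lemma 3.** *Suppose $d(p,y),\,d(p,y')\le a\le1$, and let $m$ be the midpoint of $y$ and $y'$. Then $d(p,m)\le a$ and*
$$d(y,y')^2\le18a\,(a-d(p,m)).$$

*Proof.* Put $r=d(p,m)$ and $g=d(y,y')/2\le1$. The CAT(1) inequality and the spherical law of cosines give, as in the appendix of [1],
$$2\cos a\le\cos d(p,y)+\cos d(p,y')\le2\cos r\cos g.$$
So $r\le a$ and $\cos r>1/2$. Since $1-\cos g\ge\frac{11}{24}g^2$,
$$\tfrac{11}{48}g^2\le(1-\cos g)\cos r\le\cos r-\cos a\le a(a-r).$$
The claim follows from $192/11<18$. ∎

**Lemma 4.** *Let $l\le1$. Let $c,c':[0,l]\to\mathcal M$ be 1-Lipschitz paths from $p$ to $q$, where $d(p,q)\ge l-\delta$. Then $d(c(a),c'(a))\le5\sqrt{l\delta}$ for all $a\in[0,l]$.*

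*Proof.* Let $m$ be the midpoint of $c(a)$ and $c'(a)$. Lemma 3, applied at $q$, gives $d(q,m)\le l-a$. Hence $d(p,m)\ge a-\delta$. Lemma 3, applied at $p$, then gives $d(c(a),c'(a))^2\le18a\delta$. ∎

**Lemma 5.** *Let $\mathcal M$ be a compact CAT(1) space, and let $\alpha(\mathcal M)<\beta<1$. There is $\eta>0$ such that every loop $c$, of any period $L$, has a parameter $a$ with*
$$d(c(a),c(a+\beta L))\le(\beta-\eta)L.$$

*Proof.* Put $L_1=\max(1,2\operatorname{diam}\mathcal M/\beta)$. For $L\ge L_1$, the value $\eta=\beta/2$ works.

Suppose that no $\eta$ works for the periods in $[1,L_1]$. Then there are loops $c_n$, with periods $L_n\in[1,L_1]$, such that $d(c_n(a),c_n(a+\beta L_n))>(\beta-1/n)L_n$ for all $a$. By the Arzelà–Ascoli theorem, a subsequence converges to a $\beta$-minimizing loop. This contradicts $\beta>\alpha(\mathcal M)$.

Finally let $L\le1$, and put $p=c(0)$. Choose $a$ so that $q=c(a+\beta L/2)$ is a point of the loop farthest from $p$. Put $R=d(p,q)\le L/2$. Let $m$ be the midpoint of $y=c(a)$ and $y'=c(a+\beta L)$, and write $d(y,y')=(\beta-\eta')L$.

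Lemma 4, applied to this arc of $c$ and to the geodesic from $y$ to $y'$, gives $d(q,m)\le5L\sqrt{\eta'}$. By Lemma 3,
$$(\beta-\eta')^2L^2\le18R\,(R-d(p,m))\le45L^2\sqrt{\eta'}.$$
Hence $\eta'\ge\min\big(\beta/2,(\beta^2/180)^2\big)$. ∎
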